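# Limit Gains and Convergence Rate of Adaptive Distributed Observers under Communication Link Faults: A Logarithmic Law for Large Initial Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines where the gains of an adaptive distributed observer settle and what convergence rate they produce. The observer estimates a leader's dynamics matrix, or constant formation displacements, over a leader-rooted directed graph. The link weights are Lipschitz and bounded above and away from zero. For an initial error of size $R\to\infty$ in a fixed direction, gain $i$ settles at $w_i^2(\ln R-\frac12\ln\ln R)+O(1)$, where $w$ solves a cubic equation on the initial graph. This is proved for aligned errors on every graph, for errors in a common open half-space when the followers have a spanning tree, and for almost every direction in dimension at least three when the follower graph is connected and initially symmetric. In these cases, constant weights give the exponential rate $\ln R-\frac12\ln\ln R+O(1)$, and only the bounded term depends on the graph. Faults whose spectral time averages exist multiply the rate by an explicit factor. Consequently, under constant weights and a common nondegenerate guess of the dynamics matrix, a leader with large growth exponent $\alpha$ is tracked only if the guess is wrong by at least order $\sqrt\alpha\,e^\alpha$. An error of this order also suffices when the state observer gain is large.

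## I. Introduction

In leader-follower formation control, only some followers receive the leader's information. Distributed observers supply it to the others and reduce the formation task to local tracking tasks. With constant coupling gains, an unstable leader can be estimated if the gains are large enough for the graph [1]. Adaptive gains are meant to remove this dependence on global information.

Node-based adaptive gains for directed graphs were designed in [2]. The additive law studied here, in which a squared local error is added to its own integral, goes back to [3]. Adaptive observers under link faults were developed in [4], and in [5] for unknown leader dynamics. Xu, Dai, Suleman and Shi [6] use the additive law to estimate the leader's dynamics matrix and the formation displacements. They feed the matrix estimate to a constant-gain state observer, which supplies references to local predictive controllers.

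These analyses show that the adaptive gains have finite limits, but do not identify them. Limit gains have been studied for single adaptive loops [7], [8]. To our knowledge, the network limits and the resulting rate have not been determined for the additive law. They matter particularly in [6], where the matrix error is multiplied by the leader's state and must decay faster than that state grows. Nothing in the matrix observer measures this growth.

This paper therefore asks which rate the adaptive law selects, and which leaders that rate allows the network to follow. The contributions are as follows.

- For three classes of large initial errors, the limit gains are found up to a bounded term (Theorem 1). With constant weights, they compensate for the graph, so that the two leading terms of the rate are the same on every network. The effect of faults with spectral time averages is also computed (Theorem 2).
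- For these errors and constant symmetric weights, the limit gains give the fastest rate available at their Euclidean norm, up to a bounded term (Corollary 1).
- For constant weights and a common initial guess, an explicit lower bound on the rate holds for every error size. The graph enters it only through logarithms (Theorem 3).
- For a common nondegenerate guess and a rapidly growing leader, the initial error needed for tracking is found up to a constant factor (Theorem 4). Accurate but inexact guesses fail, and sufficiently poor ones succeed. Thus [6, Theorem 1] needs a restriction on the leader.

The analysis rests on the observation that large local errors obey a vector-valued porous medium equation on the graph. Attraction to a separable solution is classical for the scalar equation on bounded domains [9]; for the equation on graphs, see [10]. One step also borrows a computation from synchronization on spheres [11].

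Section II formulates the problem. Section III derives the limit gains, and Section IV treats the rate and leader tracking. Section V gives two examples, and Section VI concludes.

*Notation.* $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_2$ the spectral norm, and $\|\cdot\|_\infty$ the maximum absolute row sum. Powers of vectors and inequalities between vectors are entrywise, and $\mathbf 1$ is the vector of ones. Vectors $x_1,\dots,x_M$ are stacked as the rows of a matrix $x$. Differential inequalities for maxima and minima hold almost everywhere and are computed at an index attaining the extremum.

## II. Problem Formulation

### A. Leader and Communication Faults

The leader obeys $\dot\xi_0=S_0\xi_0$ with $\xi_0\in\mathbb R^n$. Follower $i\in\{1,\dots,M\}$ hears follower $j$ with weight $a_{ij}(t)$ and the leader with weight $b_i(t)$. These weights include the faults, and they vanish on absent links. Let $H(t)=[h_{ij}(t)]$ be the Laplacian matrix plus the pinning matrix:
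$$h_{ii}=b_i+\sum_{j\ne i}a_{ij},\qquad h_{ij}=-a_{ij}\quad(j\ne i).$$
Write $H_0=H(0)$.

**Assumption 1.** The leader has a directed path to every follower.

**Assumption 2.** The weight of each link is a Lipschitz function of time with values in $[\underline a,\overline a]$, where $\underline a>0$.

This is the fault model of [4], [6], with the positive lower bound made explicit. Both assumptions hold throughout. They make $H(t)$ a nonsingular M-matrix, so $H(t)^{-1}\ge0$. This inverse is entrywise positive if the follower graph is strongly connected.

### B. Adaptive Observers

Let $\epsilon_{S_i}=\sum_jh_{ij}(\hat S_j-S_0)$ and $\epsilon_{\xi_i}=\sum_jh_{ij}(\hat\xi_j-\xi_0)$. Both are locally available. The observers of [6] are
$$\dot{\hat S}_i=-(c_i+\dot c_i)\epsilon_{S_i},\qquad \dot c_i=\|\epsilon_{S_i}\|^2,\qquad c_i(0)\ge1,\tag{1}$$
$$\dot{\hat\xi}_i=\hat S_i\hat\xi_i-c_{\xi_i}\epsilon_{\xi_i},\tag{2}$$
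with constants $c_{\xi_i}>0$. The error $x_i={\rm vec}(\hat S_i-S_0)\in\mathbb R^m$, where $m=n^2$, satisfies
$$\dot x_i=-(c_i+\|e_i\|^2)e_i,\qquad \dot c_i=\|e_i\|^2,\qquad e=H(t)x.\tag{3}$$
For constant displacements, the displacement observer of [6] has the same error system with $m=n$. We therefore study (3) for any $m\geq1$.

### C. Objective

Let $x(0)=R\bar x$, where $R>0$ and the direction $\bar x\neq0$ is fixed. We seek the limit gains $c_i^\infty=\lim_{t\to\infty}c_i(t)$ and the rates
$$\underline\rho=\liminf_{t\to\infty}\frac{-\ln\|x(t)\|}{t},\qquad \overline\rho=\limsup_{t\to\infty}\frac{-\ln\|x(t)\|}{t}.$$
The direction $\bar x$ is called *regular* in each of the following cases.

- **(A)** $\bar x_i=\bar q_i\omega$ for all $i$, with $\bar q_i>0$ and a common unit vector $\omega$.
- **(B)** The follower graph has a directed spanning tree, and $\omega_0^\top\bar x_i>0$ for some $\omega_0$ and all $i$.
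- **(C)** $H_0$ is symmetric, the follower graph is connected, $m\ge3$, and $\bar x$ lies outside the Lebesgue null set $\mathcal Z$ constructed in Lemma 3.

**Remark 1.** Case (A) covers a common initial guess, such as $\hat S_i(0)=0$, on every graph. The half-space condition in (B) holds for almost every $\bar x$ when $M\le m$. In (C), the faults need not preserve symmetry after time zero.

For $R\ge3$, put
$$\gamma=\ln R-\tfrac12\ln\ln R.$$
The letter $K$ denotes positive constants that may change between occurrences. Unless stated otherwise, these constants and those in $O(\cdot)$ depend only on the weights, the initial gains and $\bar x$. They never depend on $R$.

## III. Limit Gains

### A. Gain Profile and A Priori Bounds

Set $d=\max_ih_{ii}(0)$ and $\eta=\|H_0^{-1}\|_\infty$.

**Lemma 1.** There is a unique vector $w>0$ such that
$$H_0w^3=w.\tag{4}$$
It satisfies $1/d\le w_i^2\le\eta$.

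*Proof.* Since $H_0\mathbf 1\le d\mathbf 1$, we have $d^{-1}\mathbf 1\le H_0^{-1}\mathbf 1\le\eta\mathbf 1$. Hence the order-preserving map $v\mapsto H_0^{-1}v^{1/3}$ sends $[d^{-3/2},\eta^{3/2}]^M$ into itself. Brouwer's theorem gives a fixed point.

If $v$ and $v'$ are positive fixed points and $s=\max_i v'_i/v_i$, then $v'\le s^{1/3}v$, so $s\le1$. Exchanging them gives $v=v'$. Take $w=v^{1/3}$. ∎

From now on, $v=w^3$ and $W={\rm diag}(w)$. By (4),
$$W^{-1}H_0W^3=I+\Lambda,\tag{5}$$
where $\Lambda$ has zero row sums and is a weighted Laplacian of the follower graph. Its eigenvalues have nonnegative real parts. Zero is a simple eigenvalue when that graph has a spanning tree.

**Lemma 2.** There are a constant vector $p>0$ and a number $\mu>0$ with $H(t)p\ge\mu p$ for all $t$. Solutions of (3) exist for all $t\ge0$. With $V=\max_i\|x_i\|/p_i$ and $\underline c=\min_ic_i$, they satisfy
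$$\dot V\le-\mu\underline c\,V-\mu_1V^3\tag{6}$$
for some $\mu_1>0$. Moreover, for every $s\ge0$,
$$c_i^\infty\le c_i(s)+K\ln\Big(1+\frac{K\|x(s)\|^2}{\underline c(s)}\Big).\tag{7}$$

*Proof.* Let $\delta_i$ be the graph distance from the leader to $i$, and put $p_i=1-\theta^{\delta_i}$ with $0<\theta<1$. Node $i$ has an in-neighbor, possibly the leader, at distance $\delta_i-1$. Therefore
$$(Hp)_i\ge\theta^{\delta_i-1}\big(\underline a(1-\theta)-M\overline a\theta\big).$$
A small $\theta$ proves the first claim.

At an index attaining $V>0$,
$$\frac{x_i^\top e_i}{\|x_i\|}\ge h_{ii}\|x_i\|-\sum_{j\ne i}a_{ij}\|x_j\|\ge\mu p_iV.$$
In particular $\|e_i\|\ge\mu p_iV$, and (6) follows. Thus $x$ is bounded and decays exponentially, and the solution is global. Finally, $\dot c_i\le KV^2$, while for $t\ge s$,
$$V^2\le\frac{-V\dot V}{\mu\underline c(s)+\mu_1V^2}.$$
Integration gives (7). ∎

### B. Rescaled Dynamics

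Let $R\geq 3$, and define
$$z=(R^{-2}+2t)^{-1/2},\qquad\tau=\ln(R/z),\qquad X=x/z,\qquad Y=W^{-1}H_0X.$$
Then $\dot z=-z^3$ and $\dot\tau=z^2$. Primes denote derivatives in $\tau$. Let $\phi(Y)$ have rows $\|Y_i\|^2Y_i$. System (3) becomes
$$X'=X-\phi(H(t)X)-z^{-2}{\rm diag}(c)H(t)X,\qquad c_i'=\|(H(t)X)_i\|^2,$$
with $X(0)=\bar x$.

Let $t_*$ be the time at which $\tau=\gamma$. Then $z(t_*)^2=\ln R$ and $t_*\le1/(2\ln R)$. We have three estimates:

- By (6), $V\le Kz$, so $X$ is bounded uniformly in $R$.
- By (7) with $s=0$, $c_i\le K\ln R$.
- By Assumption 2, $\|H(t)-H_0\|\le Kt\le Kz^{-2}$.

Since $z^{-2}=e^{2(\tau-\gamma)}/\ln R$, it follows that on $0\le\tau\le\gamma$,
$$Y'=Y-(I+\Lambda)\phi(Y)+O(e^{2(\tau-\gamma)}),\qquad c_i'=w_i^2\|Y_i\|^2+O(e^{2(\tau-\gamma)}).\tag{8}$$

Dropping the remainder gives the *limit flow*
$$Y'=Y-(I+\Lambda)\phi(Y),\qquad\text{equivalently}\qquad X'=X-\phi(H_0X).\tag{9}$$
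Along (9), $u=\max_i\|Y_i\|$ satisfies $u'\le u-u^3$, because $\Lambda$ is a Laplacian. Trajectories are therefore bounded. Every point of
$$\mathcal M=\{\mathbf 1\omega^\top:\|\omega\|=1\}$$
is an equilibrium for $Y$. It corresponds to $X=v\omega^\top$.

**Lemma 3.** The null set $\mathcal Z$ can be chosen, depending only on $H_0$ and $m$, so that for every regular $\bar x$ the solution $Y$ of (9) with $X(0)=\bar x$ converges to a point of $\mathcal M$.

*Proof.* **Case (A).** Here $X=q\omega^\top$ and $q'=q-(H_0q)^3$. Let $\overline q=\max_iq_i/v_i$ and $\underline q=\min_iq_i/v_i$. By (4), $(H_0q)_i\ge\overline q w_i$ at a maximizing index, and $(H_0q)_i\le\underline qw_i$ at a minimizing index. Hence
$$\overline q'\le\overline q-\overline q^3,\qquad \underline q'\ge\underline q-\underline q^3.\tag{10}$$
Since $\underline q(0)>0$, we obtain $q\to v$.

**Case (B).** Put $E=H_0X$, so that
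$$X'=\big(I-{\rm diag}(\|E_i\|^2)H_0\big)X.$$
The transition matrix of this linear equation is nonnegative with positive diagonal. Hence $y=X\omega_0$ stays positive, and $\|X_i\|\le Ky_i$ for all $\tau$.

We have $y_i'=y_i-\|E_i\|^2(H_0y)_i$. If $(H_0y)_i>0$, then $\sum_{j\neq i}a_{ij}y_j<h_{ii}y_i$, with the weights taken at time zero, and so $\|E_i\|\le Ky_i$. Whatever the sign of $(H_0y)_i$, we get $y_i'\ge y_i-Ky_i^3$. Thus $y_i$ is bounded away from zero, as well as bounded above.

Integrating $(\ln y_i)'\ge1-h_{ii}\|E_i\|^2$ now gives a $T$ such that
$$\int_\tau^{\tau+T}\|E_i\|^2\ge1\qquad\text{for all }i\text{ and }\tau.$$
The ratios $Z_i=X_i/y_i$ obey
$$Z_i'=\sum_{j\ne i}\|E_i\|^2a_{ij}\frac{y_j}{y_i}(Z_j-Z_i).$$

By [12, Theorem 1], such a system converges to consensus under two conditions. Its coefficients must be bounded, continuous and nonnegative, and their integrals over all windows of a fixed length must be bounded away from zero along a fixed spanning tree. Both hold here. So $Z_i\to Z_\infty$, where $\omega_0^\top Z_\infty=1$.

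Put $\omega=Z_\infty/\|Z_\infty\|$ and $q=X\omega$. Then $X=q\omega^\top+o(1)$, and $q$ is eventually positive and bounded away from zero. Inequalities (10) hold up to $o(1)$ terms, so again $q\to v$.

**Case (C).** Write $H_0^{-1}=[k_{ij}]$, with all $k_{ij}>0$. Then $E'=-H_0\nabla J(E)$, where
$$J(E)=\frac14\sum_i\|E_i\|^4-\frac12\sum_{i,j}k_{ij}E_i^\top E_j.$$
In the coordinates $H_0^{-1/2}E$, this is the gradient flow of a polynomial. Bounded trajectories of an analytic gradient flow converge to critical points [13].

For a $C^1$ map with everywhere nonsingular Jacobian, only a null set of points converges to fixed points having an eigenvalue of modulus greater than one [14]. Apply this to the time-one map. Outside a null set $\mathcal Z$ of initial directions, the limit $E$ therefore has a positive semidefinite Hessian.

At such a limit, $E_i\ne0$, since otherwise the $i$th diagonal block of the Hessian would be $-k_{ii}I$. Write $E_i=r_i\omega_i$ with $r_i>0$ and $\|\omega_i\|=1$. Put $P_i=I-\omega_i\omega_i^\top$ and $\sigma_{ij}=\omega_i^\top\omega_j$. Following [11], for $\zeta\in\mathbb R^m$ consider the curve
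$$E_i(s)=r_i\,\frac{\omega_i+sP_i\zeta}{\|\omega_i+sP_i\zeta\|}.$$
The quartic part of $J$ is constant on it. At $s=0$, the second derivative of $E_i^\top E_j$ is
$$r_ir_j\big[2\zeta^\top P_iP_j\zeta-\sigma_{ij}(\|P_i\zeta\|^2+\|P_j\zeta\|^2)\big].$$
Sum over an orthonormal basis of vectors $\zeta$, using ${\rm tr}(P_iP_j)=m-2+\sigma_{ij}^2$. The second derivatives of $J$ add up to
$$-\sum_{i,j}k_{ij}r_ir_j(1-\sigma_{ij})(m-2-\sigma_{ij}).$$
This sum must be nonnegative. As $m\ge3$, all $\sigma_{ij}$ equal one. The equilibrium equation becomes $H_0r^3=r$, and Lemma 1 gives $r=w$. ∎

### C. The Logarithmic Law

**Theorem 1.** Suppose that Assumptions 1 and 2 hold. For every regular direction $\bar x$, as $R\to\infty$,
$$c_i^\infty=w_i^2\Big(\ln R-\frac12\ln\ln R\Big)+O(1),\qquad i=1,\dots,M.\tag{11}$$
For every direction, regular or not, $c_i^\infty\le w_i^2\ln R+O(\ln\ln R)$.

*Proof.* We first prove the general upper bound. We then show that a regular trajectory stays near $\mathcal M$, and finally integrate the adaptive law.

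**Part 1.** Let $u=\max_i\|Y_i\|$. Since $u-u^3\le-2(u-1)$ for $u\ge0$, (8) gives
$$u\le1+Ke^{-2\tau}+Ke^{2(\tau-\gamma)}.$$
Hence $c_i(t_*)\le w_i^2\gamma+K$. Now apply (7) at $t_*$, using $\|x(t_*)\|^2\le K\ln R$ and $\underline c\ge1$.

**Part 2.** Let $\bar x$ be regular. In case (A), all rows of the solution of (3) remain multiples of $\omega$, so we may take $m=1$.

Linearize (9) at $\mathbf 1\omega^\top$. The component along $\omega$ has system matrix $-(2I+3\Lambda)$, which is Hurwitz. Each component orthogonal to $\omega$ has system matrix $-\Lambda$. The latter components are absent when $m=1$, and in cases (B) and (C) the zero eigenvalue of $\Lambda$ is simple. Thus the linearized flow converges, uniformly in $\omega$, to a projection $\Pi$ onto the tangent space of $\mathcal M$.

Let $\Phi_T$ be the time-$T$ map of (9). Choose $T$ so that its derivative on $\mathcal M$ is within $1/4$ of $\Pi$ in operator norm. Write $Y=Y_*+U$, where $Y_*$ is a nearest point of $\mathcal M$. The point $Y_*+\Pi U$ is within $O(\|U\|^2)$ of $\mathcal M$. Taylor's formula therefore gives $\delta>0$ such that
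$${\rm dist}(\Phi_T(Y),\mathcal M)\le\tfrac12{\rm dist}(Y,\mathcal M)\qquad\text{whenever }{\rm dist}(Y,\mathcal M)\le\delta.$$

By Lemma 3, the limit trajectory is within $\delta/2$ of $\mathcal M$ at some time $\tau_0$. For large $R$, Gronwall's inequality puts the solution of (8) within $\delta$ of $\mathcal M$ at that time. Let $D_k$ be its distance from $\mathcal M$ at $\tau_k=\tau_0+kT$. If $D_k\le\delta$ and $\tau_{k+1}\le\gamma$, then
$$D_{k+1}\le\tfrac12D_k+Ke^{2(\tau_k-\gamma)}.$$
The last term is at most $\delta/2$ except in a final interval of $[0,\gamma]$ whose length is independent of $R$. Before that interval, induction gives $D_k\le\delta$ and
$$D_k\le2^{-k}\delta+Ke^{2(\tau_k-\gamma)}.$$

Use Gronwall's inequality between the times $\tau_k$, and boundedness of $Y$ on the initial and final intervals. For some $\nu>0$ independent of $R$, we obtain
$${\rm dist}(Y(\tau),\mathcal M)\le K\big(e^{-\nu\tau}+e^{2(\tau-\gamma)}\big),\qquad0\le\tau\le\gamma.\tag{12}$$

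**Part 3.** The right side of (12) has a bounded integral over $[0,\gamma]$. Integrating the second equation in (8) gives
$$c_i(t_*)=w_i^2\gamma+O(1).\tag{13}$$
Hence $\|x(t_*)\|^2/\underline c(t_*)$ is bounded. By (7), each gain increases by only $O(1)$ after $t_*$. ∎

**Remark 2.** Some restriction on $\bar x$ is necessary for (11). Take constant $H=\left[\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right]$, for which $w=\mathbf 1$. With equal initial gains and $\bar x_2=-\bar x_1$, system (3) reduces to one follower with weight $3$. Its limit gain is $\gamma/3+O(1)$.

## IV. Convergence Rate and Leader Tracking

### A. Rate under Link Faults

For each strongly connected component $\mathcal C$ of the follower graph, let $\lambda_{\mathcal C}(t)$ be the smallest real eigenvalue of the principal submatrix of $W^2H(t)$ indexed by $\mathcal C$. Lemma 2 gives $\lambda_{\mathcal C}(t)\ge\mu/d$.

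**Assumption 3.** Each average $\bar\lambda_{\mathcal C}=\lim_{t\to\infty}t^{-1}\int_0^t\lambda_{\mathcal C}(s)\,ds$ exists.

This holds, for example, for constant, periodic or convergent weights. Put $\bar\lambda=\min_{\mathcal C}\bar\lambda_{\mathcal C}$.

**Theorem 2.** Suppose that Assumptions 1–3 hold and $\bar x$ is regular. As $R\to\infty$, both $\underline\rho$ and $\overline\rho$ equal
$$\bar\lambda\Big(\ln R-\frac12\ln\ln R\Big)+O(1).\tag{14}$$
If the weights are constant, then $\bar\lambda=1$ on every graph. More generally, if $H(t)=\theta(t)H_0$ for a scalar $\theta$, then $\bar\lambda$ is the time average of $\theta$.

*Proof.* Write $\dot x=-G(t)H(t)x$, where $G={\rm diag}(c_i+\|e_i\|^2)$.

Evaluating (12) at $\tau=\gamma/2$ shows that, for large $R$, there are a time and a unit vector $\omega$ at which $y=x\omega>0$. The transition matrix is nonnegative with positive diagonal. So from then on $y>0$, and $\|x_i\|/y_i$ is bounded in time. Thus $x$ and $y$ have the same rates. By Theorem 1, we also have $\|G(t)-\gamma W^2\|\le K$ for all large $t$.

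Let $\pi_{\mathcal C}(t)>0$ be the left eigenvector for $\lambda_{\mathcal C}(t)$, with entries summing to one. By the Perron–Frobenius theorem, the eigenvalue is simple. The eigenvector is therefore a smooth positive function on the compact box of admissible weights. It is Lipschitz in $t$, and its entries are bounded away from zero.

For large $t$, the function $V_{\mathcal C}=\pi_{\mathcal C}^\top y_{\mathcal C}$ consequently satisfies
$$\dot V_{\mathcal C}=-\big(\gamma\lambda_{\mathcal C}(t)+O(1)\big)V_{\mathcal C}+f_{\mathcal C},\qquad0\le f_{\mathcal C}\le K\gamma\sum_{\mathcal C'}V_{\mathcal C'},$$
where $\mathcal C'$ ranges over the components upstream of $\mathcal C$.

Dropping $f_{\mathcal C}$ in a component that attains $\bar\lambda$ gives $\overline\rho\le\gamma\bar\lambda+K$. Conversely, Assumption 3 gives
$$\int_s^t\lambda_{\mathcal C}\ge\bar\lambda(t-s)-o(t)\qquad\text{uniformly for }0\le s\le t.$$
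Variation of constants, applied to the components in topological order, yields $V_{\mathcal C}(t)\le\exp(-(\gamma\bar\lambda-K)t+o(t))$. This proves (14).

Finally, $W^2H_0$ is similar to $I+\Lambda$ by (5). Its smallest real eigenvalue is therefore one, and $\min_{\mathcal C}\lambda_{\mathcal C}(0)=1$. The last two statements follow. ∎

The gains are thus tuned to the weights present at start-up, and later faults act on the rate through $\bar\lambda$. For symmetric weights, this tuning also solves an allocation problem.

**Corollary 1.** Let $H$ be constant and symmetric. For every gain vector $g>0$, the rate of the constant-gain observer $\dot x=-{\rm diag}(g)Hx$ satisfies
$$\lambda_{\min}({\rm diag}(g)H)\le\|g\|/\|w^2\|,$$
with equality exactly when $g$ is proportional to $w^2$. Hence, for regular $\bar x$ and $R\to\infty$,
$$\underline\rho=\max_{g>0,\ \|g\|\le\|c^\infty\|}\lambda_{\min}({\rm diag}(g)H)+O(1).$$

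*Proof.* Testing the Rayleigh quotient with $v$ gives
$$\lambda_{\min}({\rm diag}(g)H)\le\frac{v^\top Hv}{\sum_iv_i^2/g_i}=\frac{\sum_iw_i^4}{\sum_iw_i^6/g_i}.$$
Hölder's inequality gives $(\sum_iw_i^4)^{3/2}\le\|g\|\sum_iw_i^6/g_i$, with equality only if $g$ is proportional to $w^2$. Such a $g$ attains the bound, by (5). Theorems 1 and 2 give the last statement. ∎

### B. An Explicit Bound

The next theorem requires no limit in $R$.

**Theorem 3.** Suppose that Assumption 1 holds, the weights are constant, and $x_i(0)=R\omega$ for all $i$, where $R>0$ and $\|\omega\|=1$. Define
$$\Gamma=d\max_ic_i(0)+1+\tfrac12\ln(1+2d^3R^2),$$
$$\rho_0=\ln R-2\ln\eta-\tfrac12\ln(d\,\Gamma)-3.$$
Then $c_i^\infty\ge\rho_0w_i^2$ for every $i$, and $\underline\rho\ge\rho_0$.

*Proof.* We may take $m=1$. Since $e(0)=RH\mathbf 1\ge0$ and $\dot e=-HGe$, we have $e\ge0$, and hence $x\ge0$. Put $\beta=d\eta\Gamma$ and $T=1/\beta$. Lemma 1 gives $d\eta\ge1$, so $\beta\ge\Gamma>1$.

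**Part 1: upper bounds on $[0,T]$.** Let $u=\max_ie_i/w_i$, so that $u(0)\le d^{3/2}R$. By (4) and Lemma 1,
$$\sum_{j\ne i}a_{ij}w_j^3\le h_{ii}w_i^3\le d\eta w_i.$$
As long as $c_j\le\Gamma w_j^2$ for all $j$, we therefore have $\dot u\le-u^3+\beta u$. Comparison gives
$$u^2\le\beta+(2t+d^{-3}R^{-2})^{-1}.$$
For $t<T$, this implies
$$c_i(t)/w_i^2\le d\,c_i(0)+\beta t+\tfrac12\ln(1+2d^3R^2t)<\Gamma.$$
By continuation, the bounds hold on all of $[0,T]$. With $\psi(t)=\sqrt{2t/(1+2\beta t)}$, we get $\psi e\le w$. Multiplying by $H^{-1}$ gives $\psi x\le v$.

**Part 2: lower bounds.** Let $l=\min_ix_i/v_i$. Then $l(0)\ge l_0:=R\eta^{-3/2}$. At a minimizing index, $0\le e_i\le lw_i$, so $\dot l\ge-\beta l-l^3$ on $[0,T]$. Hence
$$l\ge e^{-\beta t}(2t+l_0^{-2})^{-1/2}.$$
Next, $\dot c_i\ge\psi e_i^3/w_i$ and $e_i^3=-\dot x_i-c_ie_i$. Therefore
$$\dot c_i/w_i^2\ge-\psi\dot x_i/v_i-\Gamma.$$
Integrating by parts and using $\psi x_i\le v_i$ and $\Gamma T\le1$, we obtain
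$$c_i(T)/w_i^2\ge\int_0^T\dot\psi\,l\,dt-2.$$

Since $\dot\psi=(2t)^{-1/2}(1+2\beta t)^{-3/2}\ge(2t)^{-1/2}e^{-3\beta t}$, and $e^{-4\beta t}\ge1-4\beta t$,
$$\dot\psi\,l\ge\big(2t(2t+l_0^{-2})\big)^{-1/2}-2\beta.$$
It follows that
$$c_i(T)/w_i^2\ge{\rm arsinh}(l_0\sqrt{2T})-4\ge\ln(l_0/\sqrt\beta)-3=\rho_0.$$

Finally, at an index attaining $\overline l=\max_ix_i/v_i$ we have $e_i\ge\overline lw_i$. Thus $\frac{d}{dt}\overline l\le-\rho_0\overline l$ for $t\ge T$. ∎

**Remark 3.** On an undirected path with unit weights, pinned at one end, $d\le2$ and $\eta=M(M+1)/2$. Unit constant gains give a rate of order $M^{-2}$. In Theorem 3, the size of the network costs only the additive term $2\ln\eta=O(\ln M)$.

### C. Tracking an Unstable Leader

We now return to (1) and (2). For $\xi_0(0)\ne0$, let
$$\alpha=\lim_{t\to\infty}t^{-1}\ln\|\xi_0(t)\|$$
be the leader's growth exponent. A common guess $\hat S_i(0)=\hat S^0$ is called *nondegenerate* if $\hat S^0=0$ or $\hat S^0-S_0$ is nonsingular.

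The state error $\tilde\xi_i=\hat\xi_i-\xi_0$ solves
$$\dot\zeta_i=\hat S_i\zeta_i-c_{\xi_i}(H(t)\zeta)_i+f_i\tag{15}$$
with $f_i=(\hat S_i-S_0)\xi_0$. For any solution of (15), the computation in Lemma 2 shows that $V_\zeta=\max_i\|\zeta_i\|/p_i$ satisfies
$$\dot V_\zeta\le\big(\|S_0\|_2+\|x\|-\mu\min_ic_{\xi_i}\big)V_\zeta+K\|f\|.\tag{16}$$

**Theorem 4.** Suppose that Assumptions 1–3 hold. There are constants $K_1\geq1$ and $\alpha_0>0$, depending only on the weights and the initial gains $c_i(0)$, with the following property. Let $\alpha\ge\alpha_0$, let $\hat S^0$ be a nondegenerate common guess, and put $R=\|\hat S^0-S_0\|$.

1. If $R<K_1^{-1}\sqrt\alpha\,e^{\alpha/\bar\lambda}$, then $\limsup_{t\to\infty}t^{-1}\ln\|\tilde\xi(t)\|>0$ for all gains $c_{\xi_i}$ and all initial state estimates.
2. If $R>K_1\sqrt\alpha\,e^{\alpha/\bar\lambda}$ and $\min_ic_{\xi_i}>\|S_0\|_2/\mu$, then $\tilde\xi\to0$ exponentially for all initial state estimates.

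*Proof.* Nondegeneracy and $\alpha>0$ imply $R>0$. Put $D=(\hat S^0-S_0)/R$. Then $\hat S_i-S_0=q_i(t)D$, where $q$ solves (3) with $m=1$ and $q(0)=R\mathbf 1$. In particular, the constants of Theorem 2 do not depend on the leader or on $D$.

**Part 1: comparison of exponents.** For fixed $k>0$ and $R=k\sqrt\alpha\,e^{\alpha/\bar\lambda}$,
$$\gamma=\alpha/\bar\lambda+\ln k+\tfrac12\ln\bar\lambda+o(1)\qquad(\alpha\to\infty).$$
Also, $\gamma$ increases with $R\ge3$. On any bounded range of $R$, Lemma 2 bounds $G$ uniformly, and hence bounds $\overline\rho$. By Theorem 2, we can choose $K_1$, and then $\alpha_0$, so that $\overline\rho<\alpha$ in statement 1 and $\underline\rho>\alpha$ in statement 2.

**Part 2: convergence.** If $\underline\rho>\alpha$, then $f$ decays exponentially. Since $x\to0$, statement 2 follows from (16).

**Part 3: divergence.** The signal $D\xi_0$ has growth exponent $\alpha$. This is clear if $D$ is nonsingular. If $\hat S^0=0$, then $D\xi_0=-\dot\xi_0/R$, and differentiation preserves a positive exponent of a linear system. Hence
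$$\|f(t)\|=\|q(t)\|\,\|D\xi_0(t)\|\ge e^{(\alpha-\overline\rho)t-o(t)}.$$

Both $q$ and $\xi_0$ solve linear equations with bounded coefficients. So on $[t,t+1]$, $\|\dot f\|$ is at most a fixed multiple of $\|q(t)\|\|\xi_0(t)\|$, which is at most $e^{o(t)}\|f(t)\|$. There is therefore a length $s=e^{-o(t)}\le1$ with
$$\Big\|\int_t^{t+s}f\Big\|\ge\tfrac12s\|f(t)\|.$$
The coefficients of (15) are bounded, so this integral is at most a fixed multiple of $\sup_{[t,t+1]}\|\tilde\xi\|$. Thus
$$\limsup_{t\to\infty}t^{-1}\ln\|\tilde\xi(t)\|\ge\alpha-\overline\rho>0.\qquad∎$$

**Remark 4.** Take $\hat S^0=0$, and multiply the matrix of an exponentially growing leader by a factor $\theta$. Both $R$ and $\alpha$ are proportional to $\theta$. For large $\theta$, the state estimate therefore diverges on every graph, even with constant weights and arbitrarily large $c_{\xi_i}$.

Theorem 1 of [6] places no restriction on $S_0$. Its proof infers that the product of the matrix error and the leader's state vanishes because the first factor does. By Lemma 2, this inference is valid when $\alpha\le0$, which includes the simulations of [6].

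One might expect a deliberately poor guess to cause a large transient in the state estimate. The following result shows that it does not.

**Proposition 1.** Suppose that Assumptions 1 and 2 hold. Fix the leader, the values $\hat\xi_i(0)$, gains $c_{\xi_i}>\|S_0\|_2/\mu$, and a regular direction of the matrix error. Let $\xi_i^*$ solve (2) with $\hat S_i\equiv S_0$ and the same initial values. For all large $R$, $\tilde\xi\to0$ and
$$\sup_{t\ge0}\|\hat\xi(t)-\xi^*(t)\|=O\big((\ln R)^{-1/2}\big).$$
The constant may depend on the fixed data.

*Proof.* On $[0,t_*]$ we have $\|x\|\le Kz$, and $\int_0^{t_*}z\,dt\le(\ln R)^{-1/2}$. For $t\ge t_*$, (6) and (13) give
$$\|x(t)\|\le K\sqrt{\ln R}\,e^{-(t-t_*)(\ln R)/K}.$$
For large $R$, this decay outpaces the leader, so $\tilde\xi\to0$ by (16). The two bounds also give
$$\int_0^\infty\|x(t)\|e^{\|S_0\|_2t}dt\le K(\ln R)^{-1/2}.$$

The difference $\hat\xi-\xi^*$ starts at zero and solves (15) with $f_i=(\hat S_i-S_0)\xi_i^*$. Applying (16) to the exact-model observer shows that $\xi_i^*-\xi_0$ is bounded, so $\|\xi_i^*\|\le Ke^{\|S_0\|_2t}$. Inequality (16) and Gronwall's inequality complete the proof. ∎

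## V. Illustrative Examples

The values below are obtained from the formulas, without simulation.

### A. Example 1: A Single Follower

Let $M=1$, $H=1$ and $c(0)=1$. Along (3), the quantity $(\|x\|^2+c-\frac12)e^{2c}$ is constant. Hence
$$\big(c^\infty-\tfrac12\big)e^{2c^\infty}=\big(R^2+\tfrac12\big)e^2,$$
and the rate is $c^\infty$. This agrees with (11) and (14).

Take the leader $\dot\xi_0=2\xi_0$ with $\xi_0(0)\neq0$, and any $c_\xi>2$. We have $c^\infty>2$ exactly when $R>(1.5e^2-0.5)^{1/2}\approx3.25$. By Parts 2 and 3 of the proof of Theorem 4, the state error is unbounded for the guesses $\hat S(0)=0$ and $\hat S(0)=1.99$. It converges to zero for the guess $\hat S(0)=-2$.

### B. Example 2: A Five-UAV Network

Consider the graph of the UAV example in [6], with its random fault factors set to one:
$$b_1=1+0.3\sin t,\qquad a_{21}=a_{43}=1+0.5\sin t,\qquad a_{31}=a_{42}=a_{53}=a_{54}=1.$$
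Solving (4) node by node gives
$$w^2\approx(1,\ 1.755,\ 1.755,\ 2.103,\ 2.280).$$
The followers have a spanning tree, and $M=5$ is smaller than both $m=36$ for the matrix observer and $m=6$ for the displacement observer. Almost every initial direction is therefore regular.

Each strongly connected component is a single node, and the averages $\bar\lambda_{\mathcal C}$ are approximately $1$, $1.755$, $1.755$, $4.206$ and $4.560$. Thus $\bar\lambda=1$. The five gains grow with different slopes in $\ln R$, while the rate is $\ln R-\frac12\ln\ln R+O(1)$, as for a single fault-free follower.

## VI. Conclusions

For regular large initial errors, the additive adaptive law selects gains proportional to $w^2$ up to a bounded term, where $H_0w^3=w$. With constant weights, the resulting rate is $\ln R-\frac12\ln\ln R+O(1)$ on every graph. Faults with spectral time averages multiply it by $\bar\lambda$. For a common nondegenerate guess, this fixes up to a constant factor the initial error needed to track a rapidly growing leader.

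The results concern the noise-free, continuous-time observers and make no claim about the predictive controller. It remains open whether (11) holds for almost every direction on directed follower graphs with a spanning tree when $M>m\ge3$.

## References

[1] H. Cai, F. L. Lewis, G. Hu, and J. Huang, "The adaptive distributed observer approach to the cooperative output regulation of linear multi-agent systems," *Automatica*, vol. 75, 2017.

[2] Z. Li, G. Wen, Z. Duan, and W. Ren, "Designing fully distributed consensus protocols for linear multi-agent systems with directed graphs," *IEEE Transactions on Automatic Control*, vol. 60, no. 4, 2015.

[3] Y. Lv, Z. Li, Z. Duan, and G. Feng, "Novel distributed robust adaptive consensus protocols for linear multi-agent systems with directed graphs and external disturbances," arXiv:1511.01331, 2015.

[4] C. Chen, K. Xie, F. L. Lewis, S. Xie, and R. Fierro, "Adaptive synchronization of multi-agent systems with resilience to communication link faults," *Automatica*, vol. 111, 108636, 2020.

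[5] Q. Yang, Y. Lyu, X. Li, C. Chen, and F. L. Lewis, "Adaptive distributed synchronization of heterogeneous multi-agent systems over directed graphs with time-varying edge weights," *Journal of the Franklin Institute*, vol. 358, no. 4, 2021.

[6] B. Xu, Y. Dai, A. Suleman, and Y. Shi, "Adaptive distributed observer-based model predictive control for multi-agent formation with resilience to communication link faults," arXiv:2410.23592, 2024.

[7] S. Townley, "Topological aspects of universal adaptive stabilization," *SIAM Journal on Control and Optimization*, vol. 34, no. 3, 1996.

[8] M. Krstić, "Invariant manifolds and asymptotic properties of adaptive nonlinear stabilizers," *IEEE Transactions on Automatic Control*, vol. 41, no. 6, 1996.

[9] D. G. Aronson and L. A. Peletier, "Large time behaviour of solutions of the porous medium equation in bounded domains," *Journal of Differential Equations*, vol. 39, 1981.

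[10] D. Bianchi, A. G. Setti, and R. K. Wojciechowski, "The generalized porous medium equation on graphs: Existence and uniqueness of solutions with $\ell^1$ data," *Calculus of Variations and Partial Differential Equations*, vol. 61, 2022.

[11] J. Markdahl, J. Thunberg, and J. Gonçalves, "Almost global consensus on the $n$-sphere," *IEEE Transactions on Automatic Control*, vol. 63, no. 6, 2018.

[12] L. Moreau, "Stability of continuous-time distributed consensus algorithms," arXiv:math/0409010, 2004.

[13] S. Łojasiewicz, "Sur les trajectoires du gradient d'une fonction analytique," *Seminari di Geometria 1982–1983*, Università di Bologna, 1984.

[14] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, "First-order methods almost always avoid strict saddle points," *Mathematical Programming*, vol. 176, 2019.
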